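# Spurious Correlation and the Limits of Error Variance Estimation in Ultrahigh Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $s$ out of $p$ predictors are selected and each is expanded in $d$ basis functions, the fitted additive model absorbs part of the noise. This paper determines how much. The maximum spurious $R^2$ is asymptotically the root $r$ of $K(sd/n,r)=2s\log p/n$, where $K$ is the Bernoulli relative entropy. The result holds for spline bases, from $s=1$ up to models whose dimension is proportional to the sample size $n$. The same root gives the exact minimax risk for the error variance. The naive best subset estimate, multiplied by an explicit constant, attains this risk with no condition on the design and no sure screening assumption. In the proportional regime, procedures that reach the predictors through repeated screening attain neither limit. Forward regression produces the largest spurious correlation among them, and we find its value. Their variance estimates can have unbounded risk where the minimax risk is finite.

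**Key words:** Feature screening, Forward regression, Minimax risk, Sparse additive model, Spurious correlation, Variance estimation

## 1 Introduction

Tests, prediction intervals and model selection criteria in regression are calibrated by the error variance. After variables have been chosen from a large pool, the mean squared error is too small, because some of them were chosen for their agreement with the realized noise. Fan, Guo and Hao (2012) studied this spurious correlation in linear models and proposed refitted cross-validation (RCV) as a remedy.

Chen, Fan and Li (2018) observed that the effect is stronger in additive models. For $s$ selected predictors with $d$ spline functions each, they bounded the spurious $R^2$ by a multiple of $C^s d\log(pd)/n$ with $C>2$. They also proved that RCV behaves like the oracle estimate when screening retains every active predictor. Three questions remain. How large is the spurious correlation? How much of its effect can an estimate remove when sure screening is not assumed? How much of it can a feasible selection procedure produce?

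For linear models, Fan, Shao and Zhou (2018) derived the distribution of the maximum spurious correlation when $s\log(pn)=o(n^{1/7})$. For Gaussian dictionaries with prescribed coefficients, the residual fraction $\exp(-2s\log p/n)$ appears in the work of Venkataramanan, Joseph and Tatikonda (2014) and Gamarnik and Zadik (2022). Minimax rates for variance functionals were obtained by Verzelen and Gassiat (2018) in sparse linear models and by Shen et al. (2020) in additive models of fixed dimension. Gayraud and Ingster (2012) and Kotekal and Gao (2023) studied the detection of sparse additive signals in white noise of known level. None of these results covers a selected model that uses a fixed fraction of the degrees of freedom. Basis expansion makes that situation common: Chen, Fan and Li fit up to 251 terms to 600 observations.

We answer the three questions for Gaussian errors.

(a) We find the first order value of the maximum spurious $R^2$. Its order is $s(d+\log p)/n$, so there is no exponential growth in $s$.

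(b) We show that this value determines the minimax risk of variance estimation, including the constant. A rescaled naive estimate is minimax. Without sure screening, the worst case risk of RCV is at least four times larger in the range where consistent estimation is possible but slower than root $n$.

(c) In the proportional regime we find the exact spurious correlation of forward regression. It is strictly below the maximum, and no procedure based on screening exceeds it. No such procedure gives a minimax variance estimate.

The lower bounds come from an additive model whose design density is chosen to hide the active set. This choice is in the spirit of the negatively spiked planting of Bandeira, Kunisky and Wein (2020). We analyze it by a truncated second moment method, which Reeves, Xu and Zadik (2019) used for sparse linear regression. Greedy methods are known to be optimal within restricted classes of algorithms for some other random optimization problems; see Addario-Berry and Maillard (2020) and Bhamidi, Gamarnik and Gong (2025). Part (c) is a result of that kind. Its proof must handle spline design matrices, which are sparse and not rotation invariant.

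Section 2 states the results. Section 3 evaluates the formulas, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Spurious correlation and error variance estimation

We observe
$$
Y_i=\sum_{j=1}^p f_j(X_{ij})+\varepsilon_i,\qquad X_{ij}\in[0,1],\quad i=1,\dots,n. \tag{2.1}
$$
Each component is fitted in a basis $\phi=(\phi_1,\dots,\phi_d)^T$. Let $B_j$ be the $n\times d$ matrix with rows $\phi(X_{ij})^T$. For a set $S$ of predictors, let $B_S=(B_j)_{j\in S}$, let $V_S$ be its column space, and let $P_S$ be the projection on $V_S$. Write $\mathbf Y$, $\mathbf f$ and $\boldsymbol\varepsilon$ for the vectors of responses, means and errors. The maximum spurious $R^2$ is
$$
\widehat\gamma_n^2=\max_{|S|=s}\ \frac{\boldsymbol\varepsilon^TP_S\boldsymbol\varepsilon}{\boldsymbol\varepsilon^T\boldsymbol\varepsilon}.
$$

### 2.1 A corrected naive estimate

Put $L=\log p$, $\rho=sd/n<1$, and
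$$
K(\rho,x)=\rho\log\frac\rho x+(1-\rho)\log\frac{1-\rho}{1-x},\qquad J(u)=u-1-\log u .
$$
Define $r_n\in(\rho,1)$, $\Delta_n>0$ and $u_n>1$ by
$$
K(\rho,r_n)=\frac{2sL}{n},\qquad \Delta_n=\log\frac{1-\rho}{1-r_n},\qquad J(u_n)=\frac{2L}{d}. \tag{2.2}
$$

A fixed subset explains about a fraction $\rho$ of the noise, which the usual degrees of freedom correction removes. The excess $r_n-\rho$ is due to selection. The naive best subset estimate and its corrected version are
$$
\widehat\sigma^2_{\rm BS}=\min_{|S|=s}\frac{\operatorname{dist}^2(\mathbf Y,\widetilde V_S)}{n-sd},\qquad
\widehat\sigma_*^2=e^{\Delta_n/2}\,\widehat\sigma^2_{\rm BS}.
$$
Here $\widetilde V_S=V_S$ if $B_S$ has full rank. Otherwise $V_S$ is enlarged to dimension $sd$ by a rule that depends only on the design.

We measure an estimate by
$$
\mathcal R(\widehat\sigma^2)=\sup E\,\big|\log(\widehat\sigma^2/\sigma^2)\big| .
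$$
The supremum is over random samples from (2.1) with any design distribution, any $\sigma^2>0$, and at most $s$ nonzero components, each in the span of $\phi$.

### 2.2 Sampling properties

The quantities $p,s,d$ may depend on $n$. We use three conditions.

**(C1)** The errors are independent $N(0,\sigma^2)$ variables, independent of the predictors.

**(C2)** $\int_0^1\phi=0$, $\int_0^1\phi\phi^T=I_d$, and $\sup_x\|\phi(x)\|^2\le C_0d$ for a constant $C_0$.

**(C3)** $d=O(n^{1/5})$, $L/\log n\to\infty$, $L=O(n^{2/5})$, $\limsup\rho<1$, and $sL=O(n)$.

Condition (C2) holds for an orthonormal basis of the centered splines of fixed degree with quasi-uniform knots. It also holds for trigonometric bases and for linear fits. The bound on $d$ in (C3) allows the usual number of knots for twice differentiable components.

**Theorem 1.** *Assume (C1)–(C3). For every design, $\widehat\gamma_n^2-\rho\le\{1+o_p(1)\}(r_n-\rho)$. If the rows of the design are independent draws from a density on $[0,1]^p$ that is bounded by a constant, then*
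$$
\frac{\widehat\gamma_n^2-\rho}{r_n-\rho}\longrightarrow1\quad\text{in probability.}
$$

Under (C3), both $r_n-\rho$ and $\Delta_n$ have order $s(\sqrt{dL}+L)/n$. Three limiting cases are
$$
r_n-\rho\sim
\begin{cases}
\rho(u_n-1), & s(d+L)=o(n),\\
1-e^{-2sL/n}, & d=o(L),\\
2s\sqrt{(1-\rho)dL}\,/n, & L=o(d).
\end{cases}
$$

**Theorem 2.** *(i) Assume (C1), $p\ge2$ and $2\le sd<n$. For every fixed design and every mean vector $\mathbf f$,*
$$
E\Big|\log\frac{\widehat\sigma_*^2}{\sigma^2}\Big|\le\frac{\Delta_n}2+\frac{\Delta_n}{sL}+\frac{C}{\sqrt{n-sd}}+\frac{2\min_{|S|=s}\operatorname{dist}^2(\mathbf f,V_S)}{(n-sd)\sigma^2},
$$
*where $C$ is an absolute constant.*

*(ii) Under (C1)–(C3), every estimate satisfies $\mathcal R(\widehat\sigma^2)\ge\{1/2-o(1)\}\Delta_n$. Hence, if $\sqrt n\,\Delta_n\to\infty$,*
$$
\inf_{\widehat\sigma^2}\mathcal R(\widehat\sigma^2)\sim\mathcal R(\widehat\sigma^2_*)\sim\frac12\log\frac{1-\rho}{1-r_n}.
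$$

**Remark 1.** Up to negligible terms, the naive estimate lies between $e^{-\Delta_n}\sigma^2$ and $\sigma^2$ throughout the model. The proof of (ii) shows that this uncertainty cannot be reduced. For each fixed $\delta\in(0,1)$, no test distinguishes pure noise of variance one from a certain mixture of sparse additive models with error variance $e^{-(1-\delta)\Delta_n}$. The design densities in this mixture are bounded by $\exp\{\rho/(2-2\rho)\}$. If instead $\sqrt n\,\Delta_n=O(1)$, part (i) gives root $n$ consistency.

### 2.3 Screening procedures

Best subset selection examines $\binom ps$ models. Practical methods instead rank the predictors, keep the best ones and repeat. We formalize this as follows. A *column* is the data vector of one predictor.

A *screening procedure* runs for $M$ rounds. In each round it chooses a measurable score on ordered $k$-tuples of columns. The choice may depend on $\mathbf Y$, on the columns retained so far and on external randomization. The highest scoring tuple of distinct unretained columns is then retained. Scores depend on the values of columns and not on their labels. Ties are broken lexicographically by independent uniform marks attached to the columns. The output is any function of $\mathbf Y$, the retained columns and the randomization. We require only
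$$
\log M=o(L),\qquad k(d+L)=o(n). \tag{2.3}
$$

Thus $M$ may be any power of $n$, and computation on the retained columns is unlimited. With $k=1$ the class contains the procedures of Fan, Feng and Song (2011) and Li, Zhong and Zhu (2012), stepwise selection with deletions, and exhaustive search among screened predictors. It also contains *forward regression* (Wang, 2009), which adds at each step the predictor that most reduces the residual sum of squares.

Let $\Gamma_n(x)=\log\{(1-x)/(1-xu_n)_+\}$, which may be infinite.

**Theorem 3.** *Assume (C1)–(C3) and fix $A\in(0,\infty)$.*

*(i) Every estimate produced by a screening procedure satisfies*
$$
\mathcal R(\widehat\sigma^2)\ge\{1/2-o(1)\}\min\{\Gamma_n(\rho),A\}.
$$

*(ii) Suppose also that $\sqrt n\,\Delta_n\to\infty$ and $\limsup\rho<1/2$. On each half of the sample, let a screening procedure select at most $(1-c)n/(2d)$ retained predictors, where $c>0$ is fixed. Refit each selected model on the other half, and let $\widehat\sigma^2_{\rm RCV}$ be the average of the two mean squared errors, adjusted for degrees of freedom. Then*
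$$
\mathcal R(\widehat\sigma^2_{\rm RCV})\ge\{1-o(1)\}\min\{\Gamma_n(2\rho),A\}.
$$

When $s(d+L)=o(n)$, we have $\Gamma_n(2\rho)\sim2\Delta_n$. This is four times the minimax risk.

The last theorem concerns the proportional regime
$$
\rho\to\rho_0\in(0,1),\qquad L/d\to\lambda\in(0,\infty). \tag{2.4}
$$
Let $r_0$ and $u$ be the limits of $r_n$ and $u_n$. Write $R_S=\mathbf Y^TP_S\mathbf Y/\mathbf Y^T\mathbf Y$.

**Theorem 4.** *Assume (C1)–(C3) and (2.4). Let the $X_{ij}$ be independent and uniform, and let $\mathbf Y=\boldsymbol\varepsilon$.*

*(i) The set $\widehat S$ chosen by $s$ steps of forward regression satisfies $R_{\widehat S}\to1-(1-\rho_0)^u$ in probability.*

*(ii) For every screening procedure, the maximum of $R_S$ over all sets of at most $s$ retained columns is at most $1-(1-\rho_0)^u+o_p(1)$.*

*(iii) The constants satisfy $1-(1-\rho_0)^u<r_0<\rho_0u$.*

**Remark 2.** Under pure noise, the naive estimate after forward regression converges to $(1-\rho_0)^{u-1}\sigma^2$. The first inequality in (iii) says that screening never finds the most spurious subsets, even with an exhaustive search over $k=o(s)$ predictors in every round. The second inequality and Theorem 3 show that no screening estimate is minimax under (2.4). If $\rho_0u\ge1$, the risk of every screening estimate tends to infinity while the minimax risk stays bounded.

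## 3 Numerical illustration

Table 1 evaluates the limiting formulas at $u=4$, which corresponds to $\log p/d\approx0.81$. It involves no simulation.

**Table 1.** Limiting spurious $R^2$ and risks.

| $\rho_0$ | Best subset $R^2$ | Forward $R^2$ | Minimax risk | Screening risk, at least | RCV risk, at least |
|---|---|---|---|---|---|
| 0.1 | 0.3443 | 0.3439 | 0.16 | 0.20 | 1.39 |
| 0.2 | 0.5927 | 0.5904 | 0.34 | 0.69 | $\infty$ |
| 0.5 | 0.9475 | 0.9375 | 1.13 | $\infty$ | not covered |

For small $\rho_0$, forward regression approximates the maximum spurious correlation closely. The cost of screening for variance estimation is much greater, and sample splitting adds to it.

## 4 Discussion

One equation governs both the amount of noise that an additive model can absorb and the accuracy with which the error variance can be estimated. Our comparison with RCV is a worst case comparison. When the signals are strong enough for sure screening, RCV keeps its oracle property and can be better than $\widehat\sigma_*^2$.

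The results have three limits. The errors are Gaussian. The minimax constant is for components in the span of the basis, while approximation error enters only the upper bound. Finally, Theorems 3 and 4 concern screening procedures. They use no complexity assumption, but they do not cover every polynomial time algorithm.

## Appendix: Proofs

The letters $c,C$ denote positive constants that do not depend on $n$ or on the subsets involved. A constant that multiplies a displayed small parameter does not depend on that parameter. Asymptotic bounds are for large $n$. Besides classical inequalities, we use four known results.

**(T1)** Let $\mathbf Y\sim N(0,I_n)$ and let $\Pi$ be a fixed projection of rank at most $\alpha n$. Then $\Pr(\mathbf Y^T\Pi\mathbf Y\ge x\mathbf Y^T\mathbf Y)\le e^{-nK(\alpha,x)/2}$ for $\alpha\le x<1$ (Dasgupta and Gupta, 2003).

**(T2)** Let $F\ge0$ be a convex 1-Lipschitz function of independent variables bounded by $A$. Then $\Pr\{|F-(EF^2)^{1/2}|\ge x\}\le Ce^{-cx^2/A^2}$ (Talagrand, 1996).

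**(T3)** Let $B$ have $n$ independent rows in $\mathbb R^N$ with second moment matrix $I_N$ and squared norm at most $A$. Then $\Pr\{\lambda_{\min}(B^TB)\le n/2\}\le Ne^{-n/(8A)}$ (Tropp, 2012).

**(T4)** If a random vector has independent coordinates with densities at most $A$, then its projection on a fixed $N$-dimensional subspace has density at most $(CA)^N$ (Rudelson and Vershynin, 2015).

Since $K(\rho,x)=\int_\rho^x (z-\rho)\{z(1-z)\}^{-1}dz$, we have for $\rho<x<1$ and $y>1$
$$
\rho J(x/\rho)<K(\rho,x)\le\frac{\rho J(x/\rho)}{1-x},\qquad J(y)\asymp\frac{(y-1)^2}{y}. \tag{A.1}
$$

Let $B$ be the basis matrix of one uniform column, and let $\Pi$ be a fixed projection of rank $N\asymp n$. Applying (T2) to $\|\Pi B\gamma\|$ on a $1/4$-net of unit vectors gives
$$
\Pr\big(\|B^T\Pi B-NI_d\|>xN\big)\le C\,9^d e^{-cx^2n/d},\qquad 0<x\le1. \tag{A.2}
$$

### A.1 Upper bounds in Theorems 1 and 2

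The function $K(\rho,\cdot)$ is convex and vanishes at $\rho$. By (T1) and a union bound, $\widehat\gamma_n^2$ exceeds $\rho+(1+\delta)(r_n-\rho)$ with probability at most $p^{-\delta s}$. This proves the first claim of Theorem 1.

For Theorem 2(i), take $\sigma=1$ and put $W=\log\{\|\boldsymbol\varepsilon\|^2/(n\widehat\sigma^2_{\rm BS})\}$. Given $\|\boldsymbol\varepsilon\|$, the projection of $\boldsymbol\varepsilon$ on $\widetilde V_S^\perp$ has density proportional to $(\|\boldsymbol\varepsilon\|^2-\|z\|^2)^{(sd-2)/2}$ on a ball. This density is radially nonincreasing. A shifted ball therefore has no more probability than a centered one (Anderson, 1955), so the worst case for each $S$ is $\mathbf f=0$. By (T1), for $w\ge0$,
$$
\Pr(W>w)\le p^se^{-nF(w)/2},\qquad F(w)=K\{\rho,1-(1-\rho)e^{-w}\}.
$$
The function $F(w)=\rho\log\rho-\rho\log\{1-(1-\rho)e^{-w}\}+(1-\rho)w$ is convex, with $F(0)=0$ and $F(\Delta_n)=2sL/n$. Hence $\Pr(W>x\Delta_n)\le e^{-sL(x-1)}$ for $x\ge1$, and $E(W-\Delta_n)_+\le\Delta_n/(sL)$.

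Let $N=n-sd$ and $\chi=\min_S\operatorname{dist}^2(\mathbf f,V_S)$. Then $N\widehat\sigma^2_{\rm BS}$ is at most a $\chi^2_N$ variable with noncentrality at most $\chi$. Therefore
$$
E(\log\widehat\sigma_{\rm BS}^2)_+\le\frac{\chi+\sqrt{2N+4\chi}}{N}\le\frac{2\chi}N+\frac C{\sqrt N}.
$$
The claim follows on taking expectations in
$$
|\log\widehat\sigma_*^2|\le\Delta_n/2+(\log\widehat\sigma^2_{\rm BS})_++(W-\Delta_n)_++\big|\log(\|\boldsymbol\varepsilon\|^2/n)\big|. \qquad\square
$$

### A.2 A least favorable additive model

Call a sequence $r$ *admissible* if
$$
\rho<r\le1-c,\qquad n(r-\rho)^2/r\asymp sL .
$$
This implies $r\asymp s(d+L)/n$. The sequence $r_n$ is admissible, by (A.1) and the bound $K(\rho,x)\ge-\log2-(1-\rho)\log(1-x)$.

Fix an admissible $r$ and set
$$
\tau=\frac r{1-r},\qquad a^2=\frac{r-\rho}{r(1-r)},\qquad v=\frac{1-r}{1-\rho},\qquad b^2=\frac\tau s\asymp\frac{d+L}n=O(n^{-3/5}).
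$$
The numbers $\tau$, $a$ and $1/v$ are bounded.

**The coefficients.** Let $\Theta$ be the set of $\gamma\in\mathbb R^d$ with
$$
(1-1/n)b^2\le\|\gamma\|^2\le b^2,\qquad \int_0^1\exp\{(\gamma^T\phi)^2/(4C_0b^2)\}\le3 .
$$
The even moments of a coordinate of a uniform unit vector are at most those of $N(0,1/d)$. So the average of the integral over the shell is at most $\sqrt2$, and $\Theta$ fills at least half of the shell. The set $\Theta$ is symmetric.

Draw $\beta_1,\dots,\beta_s$ independently and uniformly from $\Theta$, and condition on
$$
\Big|\sum_j\int(\beta_j^T\phi)^3\Big|\le Cb^2 .
$$
The sum has mean zero and variance $O(sb^6)=O(b^4)$, so this event has probability at least $1/2$ for large $C$. Call the resulting prior $\nu$.

For $T\subset[s]=\{1,\dots,s\}$, write $m=|T|$ and $t=m/s$. By the formula for the volume of a ball, the density of $\beta_T$ is at most
$$
(Cn^2)^m(2\pi eb^2/d)^{-md/2}. \tag{A.3}
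$$

**The observations.** Put $Z_T=\sum_{j\in T}\beta_j^T\phi(x_j)$ and $Z=Z_{[s]}$. Given $\beta$, draw $n$ independent rows from the density
$$
q_\beta(x,y)\propto\exp\Big\{-\frac{(Z-ay)^2}2-\frac{\rho y^2}{2r}\Big\},\qquad (x,y)\in[0,1]^s\times\mathbb R .
$$
Since $a^2+\rho/r=1/v$, the law of $y$ given $x$ is $N(vaZ,v)$. This is an additive model with error variance $v$. Its design density is proportional to $\exp\{-v\rho Z^2/(2r)\}$, and by Jensen's inequality it is at most $\exp\{\rho/(2-2\rho)\}$. It follows that $Z_T/\sqrt{\tau t}$ and $y$ are uniformly sub-Gaussian under $q_\beta$.

Let $Q$ be the joint law of $\beta$ and the sample. Let $P$ be the law with a uniform design and independent $N(0,1)$ responses. Let $\ell_T$ be the likelihood ratio of $q_\beta$ to $P$ for one row $(x_T,y)$. We compare it with
$$
\bar\ell_T=(1-rt)^{-1/2}\exp\Big\{-\frac{(Z_T-ay)^2}{2\omega}+\frac{(r-\rho)y^2}{2r}\Big\},\qquad \omega=1+\tau(1-t)=\frac{1-rt}{1-r}.
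$$
Note that $\bar\ell_\emptyset=1$.

**Lemma 1.** *The following hold uniformly in $\beta$ and $T$.*

*(a) The squared Hellinger distance between the law of $y$ under $q_\beta$ and $N(0,1)$ is $o(1/n)$.*

*(b) There is a constant $\eta>0$ with $E_{q_\beta}(\ell_T/\bar\ell_T)^\eta\le1+o(mL/n)$ for $m\ge1$.*

*Proof.* Let $A$ be $T$ or $T^c$. Let $M_A$ be the moment generating function of $Z_A$ under the uniform law, and let $h=|A|b^2$. Expanding each factor to third order gives, for complex $|z|\le C\log n$,
$$
M_A(z)e^{-hz^2/2}=1+O(e_A),\qquad e_T=mb^3\log^4n,\quad e_{T^c}=(b^2+mb^3)\log^4n .
$$
For $A=T^c$ this uses the constraint on third moments. Both errors tend to zero, because $mb^3\le\tau b$.

Let $1\le g\le C$ and $|w|\le C\log n$. Put $z_0=-w/(g+h)$ and $z=z_0+i\xi$. The Fourier representation of the Gaussian kernel gives
$$
Ee^{-(w+Z_A)^2/(2g)}=e^{-w^2/\{2(g+h)\}}\sqrt{\frac g{2\pi}}\int e^{-(g+h)\xi^2/2}M_A(z)e^{-hz^2/2}\,d\xi .
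$$
Since $|M_A(z)|\le M_A(z_0)$, the range $|\xi|>\log n$ contributes at most $e^{-c\log^2n}$ to the integral. Hence
$$
Ee^{-(w+Z_A)^2/(2g)}=\{1+O(e_A)\}\sqrt{\frac g{g+h}}\;e^{-w^2/\{2(g+h)\}}. \tag{A.4}
$$

Let $\mathcal B=\{|Z_T|\le\log n,\ |y|\le\log n\}$. Its complement has $q_\beta$-probability at most $e^{-c\log^2n}$. Apply (A.4) with $A=T^c$ and $g=1$. On $\mathcal B$ this gives $\ell_T=c_\beta\{1+O(e_{T^c})\}\bar\ell_T$, where $c_\beta$ does not depend on $T$. Taking $T=\emptyset$ and integrating shows that $c_\beta=1+O(b^2\log^4n)$. Part (a) follows because $nb^4\log^8n\to0$.

Next apply (A.4) with $A=T$ and $g=\omega$. For $|y|\le\log n$ it gives $\int\bar\ell_T\,dx_T=1+O(e_T)$. Since $\bar\ell_Te^{-y^2/2}\le C$, we obtain $E_P(\bar\ell_T1_{\mathcal B})\ge1-Ce_T$.

On $\mathcal B$, use $x^{-\eta}\le1-\eta(x-1)+C(x-1)^2$ with $x=\bar\ell_T/\ell_T$. Off $\mathcal B$, use $\ell_T/\bar\ell_T\le C\exp\{(Z_T-ay)^2/2\}$ and the Cauchy–Schwarz inequality, with $\eta$ small. Together these give
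$$
E_{q_\beta}(\ell_T/\bar\ell_T)^\eta\le1+C(e_T+e_{T^c}^2).
$$
By (C3), $nb^3\log^4n=o(L)$, and (b) follows. $\square$

Let $\Lambda_{\beta,T}$ and $\bar\Lambda_{\beta,T}$ be the products of $\ell_T$ and $\bar\ell_T$ over the rows. Let $\Lambda_T$ and $\bar\Lambda_T$ be their averages over $\nu$. Thus $\Lambda_T$ is the likelihood ratio of $(X_T,\mathbf Y)$. The next lemma bounds the information in every subset of the active predictors.

**Lemma 2.** *For every $\delta>0$, with $Q$-probability tending to one,*
$$
\log\Lambda_T\le\frac n2K(\rho t,rt)+\delta mL\quad\text{for all nonempty }T\subset[s],
$$
*and $R_{[s]}\ge r-\delta(r-\rho)$.*

*Proof.* We may take $\delta<1$. Events of probability at most $p^{-cm}$ can be discarded for all $T$ at once, because $\sum_{m\ge1}s^mp^{-cm}\to0$.

Fix $\epsilon>0$. The ratios $\Lambda_T/\Lambda_{\beta,T}$ and $\Lambda_T\bar\Lambda_{\beta,T}/(\bar\Lambda_T\Lambda_{\beta,T})$ have mean one under $Q$. By Lemma 1(b) and Markov's inequality we may therefore work on the event
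$$
\mathcal E_T=\big\{\Lambda_{\beta,T}\le p^{\epsilon m}\bar\Lambda_{\beta,T},\quad\Lambda_T\le p^{2\epsilon m}\min(\bar\Lambda_{\beta,T},\bar\Lambda_T)\big\}.
$$
Every event $\mathcal F$ determined by $(X_T,\mathbf Y)$ satisfies
$$
Q(\mathcal F\cap\mathcal E_T)\le p^{\epsilon m}E_P(\bar\Lambda_T1_{\mathcal F}). \tag{A.5}
$$
Put $\theta=a^2/\omega=(r-\rho)/\{r(1-rt)\}$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $L=O(d)$.* Here $r\asymp\rho$ and $d/\log n\to\infty$.

We first bound a determinant. Number the members of $T$ as $1,\dots,m$, and let $\Pi_j$ project on the orthogonal complement of $V_{\{1,\dots,j-1\}}$. Taking Schur complements gives
$$
\det(B_T^TB_T+I)\ge\prod_{j=1}^m\det(B_j^T\Pi_jB_j+I).
$$
Call $j$ bad if $\lambda_{\min}(B_j^T\Pi_jB_j)<(1-d^{-1}\log n)\{n-(j-1)d\}$. By (A.2) and $n\ge cd^5$, this has $P$-probability at most $e^{-cd^2\log^2n}$ given the earlier columns. So more than $m/d$ indices are bad with probability at most $2^me^{-cmd\log^2n}$. Otherwise, comparing a sum with an integral,
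$$
\log\det(B_T^TB_T+I)\ge md\log n-(n-md)\log(1-\rho t)-md-3m\log n. \tag{A.6}
$$
Since $\theta+\rho/r=(1-\rho t)/(1-rt)$, a Gaussian integral gives $E_P(\bar\ell_T\mid x_T)\le(1-\rho t)^{-1/2}$. Hence $E_P(\bar\Lambda_T\mid X_T)\le e^{Cmd}$. By (A.5), the failure of (A.6) can be discarded under $Q$.

Now bound the prior density by (A.3). Insert the factor $C\exp\{-\|\beta_T\|^2/(2\omega)\}$, which is at least one on the support of $\nu$, and integrate over all of $\mathbb R^{md}$. This gives
$$
\bar\Lambda_T\le\frac{(Cn^2)^m}{(1-rt)^{n/2}}\Big(\frac{\omega d}{eb^2}\Big)^{md/2}\frac{\exp\{\theta\|\mathbf Y\|^2(R_T-rt)/2\}}{\det(B_T^TB_T+I)^{1/2}}.
$$
Using (A.6) and $\omega d/(nb^2)=(1-rt)\rho/r$, we obtain
$$
\log\bar\Lambda_T\le\frac n2K(\rho t,rt)+\frac\theta2\|\mathbf Y\|^2(R_T-rt)+Cm\log n. \tag{A.7}
$$

It remains to locate $R_T$. Let $K_+(x)=K(\rho t,x)$ for $x\ge\rho t$, and $K_+(x)=0$ otherwise. This function is convex, and its derivative at $rt$ is $\theta$. Its second derivative on $(\rho t,\min\{2rt,1\})$ is at least $c/(rt)$. Hence, whenever $|x-rt|\ge\delta t(r-\rho)$,
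$$
K_+(x)-K_+(rt)-\theta(x-rt)\ge c\delta\theta|x-rt|\ge c\delta^2mL/n. \tag{A.8}
$$

By Lemma 1(a), we may assume $|\|\mathbf Y\|^2/n-1|\le n^{-1/4}$. Let $\mathcal F$ be the event that this bound and (A.6) hold and that $|R_T-rt|\ge\delta t(r-\rho)$. Cut the corresponding range of $R_T$ into intervals of length at most $1/n$. On each interval apply (A.7), (A.8) and the bound $P(R_T\ge x)\le e^{-nK_+(x)/2}$ from (T1). The error $n^{-1/4}\theta|x-rt|$ is absorbed by (A.8), and $\log n=o(L)$. We get $E_P(\bar\Lambda_T1_{\mathcal F})\le p^{-c\delta^2m}$.

For $\epsilon$ small relative to $\delta^2$, (A.5) lets us discard $\mathcal F$. Thus $|R_T-rt|<\delta t(r-\rho)$ for all $T$. Now $\mathcal E_T$ and (A.7) give both claims with $C\delta$ in place of $\delta$, which suffices.

*Case 2: $L/d\to\infty$.* Here $\rho/r\to0$ and $nrt\asymp mL$. Write $\log\bar\ell_T=-\frac12\log(1-rt)+W$, where
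$$
W=-\frac{Z_T^2}{2\omega}+\frac{aZ_Ty}{\omega}-\frac{\theta rt}2y^2 .
$$
The design density tends to one in $L^2$, so $E_{q_\beta}Z_T^2\sim\tau t$. As a function of $Z$, this density has Lipschitz constant $o(1)$. Comparing its values at $Z$ and at $Z_{T^c}$ gives $E_{q_\beta}Z_TZ_{T^c}=o(\tau t)$. We also have $E_{q_\beta}(y\mid x)=vaZ$, $va^2\to1$, $E_{q_\beta}y^2\to1$, and $\theta rt\sim\tau t/\omega$. The three terms of $W$ therefore cancel to first order, and $E_{q_\beta}W=o(rt)$.

The sub-exponential norm of $W$ is $O(\sqrt{rt})$. By Bernstein's inequality, its sum over the rows is at most $\delta nrt$, except with probability $p^{-cm}$. Since $K(\rho t,rt)=-\log(1-rt)+o(rt)$, the first claim follows from $\mathcal E_T$ with $\epsilon\le\delta$, again with $C\delta$ in place of $\delta$.

Finally, $R_{[s]}$ is at least the squared cosine between $\mathbf Y$ and $B_{[s]}\beta$. As $nr\to\infty$, Chebyshev's inequality shows that this is $v^2a^2\tau\{1+o_p(1)\}=r\{1+o_p(1)\}$. $\square$

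### A.3 Lower bounds in Theorems 1 and 2

Fix $\delta\in(0,1)$ and choose $r$ so that $v=e^{-(1-\delta)\Delta_n}$. Then $(1-\delta)(r_n-\rho)\le r-\rho\le r_n-\rho$, so $r$ is admissible. Convexity of $F$ gives $K(\rho,r)\le(1-\delta)2sL/n$. Joint convexity of relative entropy gives $K(\rho t,rt)\le tK(\rho,r)$. By Lemmas 1(a) and 2, there is $\epsilon_n\to0$ such that
$$
\mathcal G=\{\Lambda_\emptyset\le1+\epsilon_n,\ \ \Lambda_T\le p^{(1-\delta/2)|T|}\text{ for all }T\ne\emptyset\}
$$
has $Q$-probability tending to one.

Form $s$ disjoint classes of $\lfloor p/s\rfloor$ predictors. Choose $S$ by taking one predictor at random from each class. Place the model of Section A.2 on $S$, and let the other columns be independent and uniform. Call this mixture $\bar Q$. Write $\Lambda^S$ and $\mathcal G^S$ for $\Lambda_{[s]}$ and $\mathcal G$ evaluated on $S$, and put $\mathcal L=E_S(\Lambda^S1_{\mathcal G^S})$. Then $\mathcal L\le d\bar Q/dP$ and $E_P\mathcal L\to1$.

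If $S$ and $S'$ agree exactly in the classes $T$, then $E_P(\Lambda^{S'}\mid\mathbf Y,X_S)=\Lambda_T$. Hence
$$
E_P\mathcal L^2\le1+\epsilon_n+\sum_{m\ge1}\binom sm\lfloor p/s\rfloor^{-m}p^{(1-\delta/2)m}=1+o(1).
$$
So $\mathcal L\to1$ in $L^2(P)$, and $\operatorname{TV}(\bar Q,P)\to0$.

The error variance is $1$ under $P$ and $v$ under $\bar Q$. The sum of the two risks of any estimate is at least $\{1-\operatorname{TV}(\bar Q,P)\}\log(1/v)$. Letting $\delta\to0$ proves Theorem 2(ii).

By Lemma 2, $\max_SR_S\ge\rho+(1-\delta)^2(r_n-\rho)$ with $\bar Q$-probability tending to one. The same then holds under $P$, where $\mathbf Y$ is pure noise. This proves Theorem 1 for the uniform design. The argument is unchanged if only $\lfloor p/n^2\rfloor=p^{1-o(1)}$ predictors are available.

Now let the design density be at most $C$, and form $n^2$ disjoint groups of $\lfloor p/n^2\rfloor$ predictors. Relative entropy with respect to a product measure is superadditive. So the marginal law of some group has relative entropy at most $n^{-2}\log C$ from the uniform law. By Pinsker's inequality, the $n$ rows of that group are within $o(1)$ of a uniform design in total variation. This completes the proof of Theorem 1. $\square$

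### A.4 Proof of Theorem 3

Screening procedures have the following *deletion property*: removing columns that are not retained during the first $j$ rounds does not change those rounds.

Choose $r$ so that $\log(1/v)=(1-\delta)\min\{\Gamma_n(\rho),A\}$. Let $r'$ be the value of $r$ at $\delta=0$. Then $r'\le\rho u_n$ and
$$
1-\delta\le\frac{r-\rho}{r'-\rho}\le1-\delta e^{-A}.
$$
Convexity gives $J(r/\rho)\le(1-\delta e^{-A})2L/d$. Either $r'=\rho u_n$ or $r'-\rho\ge c$, so (A.1) and (C3) show that $r$ is admissible.

For $m\le k$, condition (2.3) gives $rt\to0$. By (A.1) and Lemma 2, there is $\delta'>0$ such that, with $Q$-probability tending to one,
$$
\Lambda_T\le p^{(1-\delta')|T|}\qquad\text{for }1\le|T|\le k. \tag{A.9}
$$

Place the model on $[s]$ and add $p-s$ independent uniform columns. Let $\mathcal A_T$ be the event that the procedure retains all of $T$ when the columns $[s]\setminus T$ are removed. Suppose that the full run retains an active column. Take the first round in which it does so, and let $T$ be the set of active columns retained in that round. By the deletion property, $\mathcal A_T$ occurs.

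Under $P$ the columns are exchangeable, so $P(\mathcal A_T)\le\{Mk/(p-s)\}^{|T|}$. The data that determine $\mathcal A_T$ have likelihood ratio $\Lambda_T$. By (A.9), an active column is retained with probability at most
$$
o(1)+\sum_{m\ge1}\Big(\frac{sMk\,p^{1-\delta'}}{p-s}\Big)^m=o(1).
$$
The same bound holds under $P$.

So under both laws, with probability tending to one, the output equals the output computed from $\mathbf Y$ and the last $p-s$ columns. By Lemma 1(a), the two laws of these data are within $o(1)$ in total variation. The two point bound of Section A.3 proves (i).

For (ii), construct the same model for sample size $n/2$, which replaces $\rho$ by $2\rho$, and draw $n$ rows from it. With probability tending to one, neither half retains an active column. Lemma 1(a) still applies to all $n$ responses. So the law of $\widehat\sigma^2_{\rm RCV}$ is within $o(1)$ of its law under pure noise, and $\widehat\sigma^2_{\rm RCV}\ge1-O_p(n^{-1/2})$.

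The true variance satisfies $\log(1/v)=(1-\delta)\min\{\Gamma_n(2\rho),A\}$. This is much larger than $n^{-1/2}$, since $\Gamma_n(2\rho)\ge\Gamma_n(\rho)\ge\Delta_n$ by (A.1). Part (ii) follows. $\square$

### A.5 Proof of Theorem 4

Take $\sigma=1$. Throughout, $\log n\ll d=O(n^{1/5})$ and $sd\asymp sL\asymp n$. We may assume $\|\mathbf Y\|^2=n\{1+o(1)\}$.

A *slot* is one of the $k$ positions in one of the $M$ rounds. Let $\mathcal H_j$ consist of $\mathbf Y$, the external randomization, and the marked columns retained in the first $j$ rounds.

**Lemma 3.** *Let $U$ be a fixed set of slots in rounds after $j$, and let $X_U$ be the columns that fill them. For every measurable $F\ge0$,*
$$
EF(\mathcal H_j,X_U)\le p^{|U|}\sup_h\int F(h,x_U)\,dx_U .
$$

*Proof.* Let $U'$ be the part of $U$ in the last round that $U$ meets. Sum over the at most $p^{|U'|}$ tuples of labels that could fill $U'$. When a given tuple does fill $U'$, the earlier history equals that of the run with these columns removed. That history is independent of the removed columns, so they can be integrated out. Repeat with the smaller data set and $U\setminus U'$. $\square$

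We now separate coefficient vectors into a few large blocks and a spread out remainder. This follows the compressible and incompressible decomposition of Rudelson and Vershynin (2008). Put
$$
\zeta=(d\log n)^{-1/2},\qquad m_0=\lceil d\log^3n\rceil,
$$
and note that $m_0(d+L)=o(n)$. Call a nonzero $\beta=(\beta_j)$ *flat* if $\max_j\|\beta_j\|\le\zeta\|\beta\|$.

*Peeling.* Removing the largest block of a vector that is not flat multiplies its squared norm by at most $1-\zeta^2$. So every $\beta$ has a set $D$ of at most $m_0$ blocks such that either $\beta_{D^c}$ is flat or $\|\beta_{D^c}\|\le e^{-(\log^2n)/2}\|\beta\|$.

*Perturbation.* Let $N=|U|d\asymp n$, let $\beta\in\mathbb R^N$ be a unit vector, and let $\mu>0$. For every design, the vectors $\xi$ in the ball of radius $\mu$ that satisfy
$$
\max_j\|\xi_j\|\le\mu\zeta,\qquad|\xi^T\beta|\le\mu n^{-1/4},\qquad\|B_U\xi\|\le2\mu\sqrt{C_0n} \tag{A.10}
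$$
form a symmetric set with at least half the volume of the ball. Indeed, the first two conditions fail on a fraction $o(1)$ by (T1). The third fails on a fraction at most $1/4$, since $\|B_U\|_F^2\le C_0nN$.

Now let $\mu\le1/2$, and let $G$ be a fixed 1-Lipschitz function on $\mathbb R^n$. Suppose that $\Pr\{G(B_U\gamma)\le z+2\mu\sqrt{C_0n}\}\le\pi_0$ for every fixed $\gamma$ with $|\|\gamma\|-1|\le\mu$ and $\max_j\|\gamma_j\|\le2\zeta$. Markov's inequality for the volume of the set of such $\gamma$ at which the event occurs, together with (A.10), gives
$$
\Pr\{G(B_U\beta)\le z\text{ for some flat unit }\beta\}\le2(2/\mu)^N\pi_0. \tag{A.11}
$$
For these $\gamma$, the entries of $B_U\gamma$ are independent and identically distributed. Each is a sum of independent centered terms bounded by $C/\sqrt{\log n}$.

**Lemma 4.** *With probability tending to one, $\|B_S\beta\|\ge\|\beta\|/n$ for all $|S|\le s$ and all $\beta$.*

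*Proof.* We have $n/(m_0d)\gg m_0L$. So (T3) gives $\lambda_{\min}(B_D^TB_D)\ge n/2$ for all $|D|\le m_0$, with probability tending to one.

Fix $D\subset S$ with $|S|=s$ and $|D|\le m_0$. Condition on $X_D$, and take $U=S\setminus D$ and $G=\operatorname{dist}(\cdot,V_D)$. Add an independent uniform variable on $[-\mu,\mu]$ to each entry of $B_U\gamma$. By the Berry–Esseen theorem, the resulting densities are at most $C$ for large $n$. By (T4), we may take $z=\mu\sqrt n$ and $\pi_0=(C\mu)^{n-m_0d}$ in (A.11).

There are at most $(2p)^s=e^{O(n)}$ pairs $(S,D)$, and $\rho_0<1$. For a small enough constant $\mu$, a union bound shows that $\operatorname{dist}(B_U\beta,V_D)\ge\mu\sqrt n\|\beta\|$ for all pairs and all flat $\beta$, with probability tending to one.

Now peel a unit vector $\beta$ on $S$. If $\|\beta_{D^c}\|>1/n$, then $\beta_{D^c}$ is flat and $\|B_S\beta\|\ge\mu/\sqrt n$. Otherwise $\|B_S\|\le\sqrt{C_0}\,n$ gives $\|B_S\beta\|\ge\sqrt{n/2}\,\|\beta_D\|-\sqrt{C_0}\ge1$. $\square$

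A procedure might create large residuals and then exploit them with localized basis functions. To control this we track the loss of Huber (1964). Let $\psi(x)=x^2$ for $|x|\le\kappa$ and $\psi(x)=2\kappa|x|-\kappa^2$ otherwise. For a subspace $H$ put
$$
\Psi(H)=\min_{h\in H}\sum_i\psi(Y_i-h_i)\le\operatorname{dist}^2(\mathbf Y,H).
$$
Write $\mathbb R^I$ for the span of the coordinate vectors indexed by $I$.

**Lemma 5.** *For each $\delta\in(0,1/2)$, the following holds for all large fixed $\kappa$ and all small fixed $\alpha>0$. Let $\mathbf Y$ and $H$ be fixed, with $\delta n\le\Psi(H)\le2n$ and $\dim H\le\{t+o(1)\}n$, where $0\le t\le\rho_0$. Let $U$ consist of independent uniform columns, with $|U|d=\{\alpha+o(1)\}n$. Then, except with probability $e^{-cn}p^{-|U|}$, every flat $\beta$ satisfies*
$$
\Psi(H+\mathbb RB_U\beta)\ge\Psi(H)\Big\{1-\frac{(1+4\delta)u\alpha}{1-t}\Big\}.
$$
*The constant $c$ does not depend on $\mathbf Y$ or $H$.*

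*Proof.* Put $N=|U|d$, so that $p^{|U|}=\exp\{NJ(u)/2+o(n)\}$. Take $\|\beta\|=1$ and write $Z=B_U\beta$. Let $A$ be a large constant, let $\eta=A^{-3}$, and define
$$
G(z)=\min_{|I|\le\eta n}\operatorname{dist}(z,H+\mathbb R^I).
$$

*Step 1: a deterministic bound.* Let $e$ be a residual that attains $\Psi(H)$, and let $w_i=\psi'(e_i)/2$. Then $w\perp H$, $\|w\|_\infty\le\kappa$ and $\|w\|^2\le\Psi(H)$. Let $e-z$ attain $\Psi(H+\mathbb RZ)$, where $z=h+xZ$ with $h\in H$.

Both residuals have loss at most $2n$. So the set $I$ on which either exceeds $\kappa$ in absolute value has size at most $4n/\kappa^2$, which is at most $\eta n$ for large $\kappa$. Use convexity on $I$ and the exact quadratic expansion off $I$. This gives
$$
\Psi(H+\mathbb RZ)\ge\Psi(H)-2x\,w^TZ+x^2G(Z)^2\ge\Psi(H)-\frac{(w^TZ)^2}{G(Z)^2}. \tag{A.12}
$$

*Step 2: the denominator.* Fix $\gamma$ as in (A.11). The entries of $B_U\gamma$ have bounded fourth moments. So at most $\eta n$ of them exceed $A$ in absolute value, except with exponentially small probability. Replace those entries by zero and call the result $\widetilde Z$. Then
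$$
G(B_U\gamma)\ge\min_{|I|\le2\eta n}\operatorname{dist}(\widetilde Z,H+\mathbb R^I).
$$
For each fixed $I$, the squared distance on the right has mean at least
$$
\{(1-\mu)^2-CA^{-2}\}\{1-t-2\eta-o(1)\}n .
$$
There are at most $\exp(CnA^{-3}\log A)$ sets $I$. By (T2), a deviation of order $\delta\sqrt n$ has probability at most $C\exp(-c\delta^2nA^{-2})$.

Choose $\mu$ small and $A$ large in terms of $\delta$. Then (A.11) applies with $z^2=(1-\delta)(1-t)n$ and $\pi_0=e^{-c_1n}$, where $c_1$ does not depend on $\alpha$. For small $\alpha$, therefore, all flat unit $\beta$ satisfy $G(Z)^2\ge(1-\delta)(1-t)n$, except with probability $e^{-cn}p^{-|U|}$.

*Step 3: the numerator.* Let $g=B_U^Tw/\Psi(H)^{1/2}$ and $u'=(1+\delta)u$. Let $\mathcal C$ be the set of $\gamma$ with $\|\gamma\|^2\le N(u'-1)+Cn^{3/4}$ and $\max_j\|\gamma_j\|\le C\zeta\sqrt n$. For $\gamma\in\mathcal C$, the variable $\gamma^Tg$ is a sum of independent centered terms that are uniformly $o(1)$, and its variance is at most $\|\gamma\|^2$. Let $\mathcal V$ be the volume of the ball of radius $\{N(u'-1)/u'\}^{1/2}$ in $\mathbb R^N$. Then
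$$
E\int_{\mathcal C}e^{\gamma^Tg}\,d\gamma\le\mathcal V\,(u')^{N/2}e^{N(u'-1)/2+o(n)}.
$$

Suppose that $\beta^Tg\ge\sqrt{u'N}$ for a flat unit $\beta$. The points $\gamma=(u'-1)\sqrt{N/u'}\,\beta+\xi$, with $\xi$ in that ball and satisfying (A.10), belong to $\mathcal C$. By symmetry and Jensen's inequality, the integral is then at least $\frac12\mathcal Ve^{N(u'-1)}$. This event therefore has probability at most $\exp\{-NJ(u')/2+o(n)\}\le e^{-cn}p^{-|U|}$.

Off this event, $(w^TZ)^2\le u'N\Psi(H)$ for all flat unit $\beta$. The lemma follows from (A.12) and Step 2. $\square$

**Proof of Theorem 4(ii).** By adding rounds, we may assume that at least $s$ columns are retained. Fix a small $\delta$, then a large $\kappa$, and then a large integer $q$ such that $\alpha=\rho_0/q\le\delta$ is allowed in Lemma 5.

Let $S$ be any set of $s$ slots. Since $kd=o(n)$, we can cut $S$ between rounds into consecutive pieces $U_1,\dots,U_q$ with $|U_l|d=\{\alpha+o(1)\}n$. Put $T_l=U_1\cup\dots\cup U_l$.

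For $D\subset S\setminus T_{l-1}$ with $|D|\le qm_0$, consider
$$
H=V_{T_{l-1}\cup D},\qquad U=U_l\setminus D,\qquad t=(l-1)\alpha .
$$
Apply Lemma 3 to the slots $U\cup D$. The event that $\delta n\le\Psi(H)\le2n$ but the conclusion of Lemma 5 fails has probability at most $p^{|D|}e^{-cn}=e^{-cn+o(n)}$. By (2.3), there are at most $q(2Mk)^s=e^{o(n)}$ triples $(S,l,D)$. So we may assume that none of these events occurs and that the conclusion of Lemma 4 holds.

Define
$$
\Psi_l=\min\{\Psi(V_{T_l\cup D}):\ D\subset S\setminus T_l,\ |D|\le(q-l)m_0\}.
$$

We first bound $\Psi_0$. For every set $D$ of predictors,
$$
\Psi(V_D)\ge\min_{|I|\le2n/\kappa^2}\operatorname{dist}^2(\mathbf Y,V_D+\mathbb R^I).
$$
As $D$ ranges over all sets of at most $qm_0$ predictors, there are at most $\exp\{Cn\kappa^{-2}\log\kappa+o(n)\}$ subspaces on the right. Each is independent of $\mathbf Y$ and has dimension at most $2n/\kappa^2+o(n)$. For large $\kappa$, (T1) gives $\Psi_0\ge(1-\delta)n$ for all $S$, with probability tending to one.

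Next take $D$ and a fit that attain $\Psi_l$. Its loss is at most $2n$, so the fitted vector has norm at most $Cn$. By Lemma 4, its coefficient vector has norm at most $Cn^2$. Peel the part of this vector on $U_l$, obtaining $D'\subset U_l$, and put $H=V_{T_{l-1}\cup D\cup D'}$. Then $\Psi(H)\ge\Psi_{l-1}$.

If the remainder is flat, the conclusion of Lemma 5 applies. If not, dropping the remainder changes the loss by $o(1)$. In both cases, as long as $\Psi_{l-1}\ge\delta n$,
$$
\Psi_l\ge\Psi_{l-1}\Big\{1-\frac{(1+4\delta)u\alpha}{1-(l-1)\alpha}\Big\}.
$$
By induction, $\Psi_l/n\ge(1-l\alpha)^u-C\delta$, which exceeds $\delta$ when $\delta$ is small. Since $\Psi$ decreases as the subspace grows, every initial segment $T$ of every $S$ satisfies
$$
\Psi(V_T)\ge n\{(1-|T|d/n)^u-C\delta\}. \tag{A.13}
$$
Taking $T=S$ and letting $\delta\to0$ proves (ii). $\square$

**Proof of Theorem 4(i).** The upper bound is part (ii). For the lower bound, consider forward regression after $m<s$ steps, with selected set $T$. Let $\Pi=I-P_T$ and $e=\Pi\mathbf Y$. By Lemma 4, $\Pi$ has rank $n-md$.

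Let $w$ be $e$ with all entries larger than $\kappa/\delta$ in absolute value set to zero. Then $\Psi(V_T)\le\sum_i\psi(e_i)\le\|w\|^2+2\delta\|e\|^2$. By (A.13),
$$
\|w\|^2\ge n\{(1-md/n)^u-C\delta\}\ge cn. \tag{A.14}
$$

Fix a history with these properties, and fix $u'\in(1,u)$. Let $B$ be the basis matrix of a new uniform column, and put $g=B^Tw/\|w\|$. Then $g$ has covariance $I_d$ and is a sum of independent centered vectors of norm $O(\sqrt{d/n})$.

Draw $\gamma\sim N\{0,(u'-1)I_d\}$ conditioned on $\|\gamma\|^2\le u'd$, and tilt the law of the column by $e^{\gamma^Tg}$. Each row is tilted by a factor $1+O(d/\sqrt n)$. So the normalizing constant is $\exp\{\|\gamma\|^2/2+o(d)\}$, and the tilted $g$ has mean $\gamma+o(\sqrt d)$ and covariance $I_d+o(1)$. By Chebyshev's inequality, $\|g\|^2/d\to u'$ under the mixture of these tilted laws. The density of the mixture is at most
$$
e^{o(d)}(u')^{-d/2}\exp\{(u'-1)\|g\|^2/(2u')\}.
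$$
Hence, under the original law, $\|g\|^2\ge\{u'-o(1)\}d$ with probability at least $\exp\{-dJ(u')/2-o(d)\}$.

The vector $B^T(e-w)$ uses different rows, so it is independent of $g$. With probability at least $1/2$, its component along $g$ is at most $2\sqrt n$ in absolute value. By (A.2), $\|B^T\Pi B\|\le(1+\delta)(n-md)$ except with probability $o(1/p)$. Adding the column lowers the residual sum of squares by at least $\|B^Te\|^2/\|B^T\Pi B\|$. So the columns that lower it by at least
$$
(1-\delta)\frac{u'd\,\|w\|^2}{n-md} \tag{A.15}
$$
form a set of probability at least $p^{-1+c}$, because $J(u')<J(u)=2\lambda$.

Let $\mathcal N_m$ be the set of marked columns that would have lost all of the first $m$ rounds. Given $\mathcal H_m$, the unretained columns are independent and uniform on $\mathcal N_m$. An extra column lies outside $\mathcal N_s$ exactly when it would be retained within $s$ rounds. By exchangeability, the measure of $\mathcal N_s^c$ has mean $s/(p+1)$. So with probability tending to one, every $\mathcal N_m^c$ has measure at most $p^{-1+c}/2$.

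For such a history, the chance that no unretained column achieves (A.15) is at most $\exp(-p^c/4)$. Hence all $s$ steps achieve (A.15) with probability tending to one. Sum over $m$, use (A.14), and let $\delta\to0$ and $u'\uparrow u$. This gives
$$
R_{\widehat S}\ge\int_0^{\rho_0}u(1-t)^{u-1}dt-o_p(1)=1-(1-\rho_0)^u-o_p(1).\qquad\square
$$

**Proof of Theorem 4(iii).** We have $K(\rho_0,r_0)=\rho_0J(u)$, so (A.1) gives $r_0<\rho_0u$.

Let $z=-\log(1-\rho_0)$ and $h(x)=(e^x-1)^{-1}-x^{-1}$. The function $h$ is strictly increasing on $(0,\infty)$, since $h'(x)=x^{-2}-\{2\sinh(x/2)\}^{-2}>0$. The difference $\rho_0J(u)-K(\rho_0,1-e^{-uz})$ vanishes at $u=1$. Its derivative in $u$ is $\rho_0z\{h(uz)-h(z)\}$, which is positive for $u>1$. Hence $1-(1-\rho_0)^u<r_0$. $\square$
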